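# Counting rare errors separates a small automaton from all fixed-memory strategies in the repeated prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive coordination strategy (ADCO) of Zhang, Wu and Wang is a small automaton that cooperates with its copies, tolerates errors and beats memory-1 strategies in numerical competitions. Its safety was attributed to the long memory that an exploiter would need. We determine how much memory an automaton can force its opponents to have in the infinitely repeated, undiscounted prisoner's dilemma with implementation error rate $\varepsilon$. ADCO forces almost none: for any parameters, a memory-1 strategy exploits it once $\varepsilon$ is small. We then construct one automaton with 51 states that counts errors. For small $\varepsilon$, it cooperates with its copy in a fraction $1-O(\varepsilon)$ of the rounds. Against any memory-$m$ strategy, pure or stochastic and for every $m$, it intends to cooperate in a fraction at most $2m^2\varepsilon$. Finally, we find the limit of this effect. Consider deterministic, strongly connected $n$-state automata that intend defection at rate $O(\varepsilon^d)$ in self-play, for a fixed integer $d\ge1$. As $\varepsilon\to0$, the best of them shut out memory $\varepsilon^{-\gamma}$ up to the critical exponent $\gamma=1-d/n+O(n^{-3/2})$, and none does so beyond it.

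## Introduction

Direct reciprocity requires players to forgive mistakes without inviting abuse. Most known solutions are memory-$m$ strategies, which respond to the last $m$ rounds. Examples are win-stay lose-shift [1], the All-or-None strategies $AoN_K$ [2,3] and the friendly rivals [4].

Zhang, Wu and Wang [5] proposed a strategy outside this family. ADCO defects until $K$ consecutive rounds have been coordinated, and then cooperates. After $t$ further coordinated rounds it pardons one deviation. It dominated a grid of 1296 memory-1 strategies in their computations. They explained this by its ability to recognize its own kind, and argued that exploiting its tolerance takes at least as much history information as ADCO uses. The later strategy CORE [6] also tracks coordination, and was shown numerically to outperform the pure memory-2 strategies.

Self-recognition goes back to Robson's secret handshake [7]. Handshakes emerge in trained automata [8], and statistical inference succeeds against memory-1 opponents in simulations [9]. There are, however, two reasons to doubt that one finite automaton can reject opponents of every memory length. A stochastic opponent can guess a finite handshake. Moreover, a player with bounded recall can preserve information by writing it into its own actions, as in the bounded-memory folk theorems [10,11].

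How much memory, then, can a tolerant automaton force an impostor to have? We show that an $n$-state automaton that tracks only coordination cannot force more than $n$ rounds. In contrast, a fixed automaton that counts its own errors rejects every fixed memory length as errors become rare. To our knowledge, no finite automaton was known to do this while cooperating with itself. We also prove a converse for all deterministic, strongly connected automata, and a refinement of the construction matches it asymptotically.

Two ideas are borrowed. The use of rare transitions to amplify evidence in finite memory is due to Hellman and Cover [12]. The converse adapts the idea of storing a state in one's actions [10,11].

## Results

**Model description.** Two players repeat a prisoner's dilemma with $T>R>P>S$ and $T+S<2R$. Each intended action is independently reversed with probability $\varepsilon$, which we call a *tremble*. Both players observe the implemented actions, and the word "plays" always refers to these. The pair of implemented actions is the *outcome*. The payoff $\pi(\mathcal A,\mathcal B)$ of $\mathcal A$ against $\mathcal B$ is the long-run average. No strategy earns more than $R$ against itself.

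A *memory-$m$ strategy* intends C with a probability determined by its *window*, the last $m$ outcomes. Unless stated otherwise, it may be tailored to its co-player and to $\varepsilon$.

An *automaton* has finitely many states, an initial state and an intended action in each state. Its next state is determined by the current state and the outcome. Throughout, automata are deterministic, do not depend on $\varepsilon$, and are strongly connected: each state can be reached from every other. $AoN_K$, ADCO and CORE are of this kind.

We measure an automaton $\mathcal A$ by two quantities.

- $\delta_{\mathcal A}$ is the long-run fraction of self-play rounds in which at least one copy intends D. For ADCO it is $O(\varepsilon^2)$ [5].
- $c_{\mathcal A}(m)$ is the supremum, over memory-$m$ opponents, of the long-run fraction of rounds in which $\mathcal A$ intends C.

If both tend to zero with $\varepsilon$, then $\mathcal A$ earns $R-o(1)$ against itself, while every memory-$m$ opponent earns at most $P+o(1)$ against it.

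**The limits of coordination.** For every $K$ and $t$, there is a memory-1 strategy that earns more than $R$ against ADCO for all small $\varepsilon$ (Proposition 1). It cooperates with probability slightly below one after ADCO's C, and with probability $1/2$ after ADCO's D. This does not conflict with the competitions in [5], which used a coarse grid and $\varepsilon=0.01$. More generally, suppose that a self-cooperating $n$-state automaton registers only whether the two actions agree. Then a memory-$n$ strategy obtains its full cooperation as $\varepsilon\to0$.

**The tremble-counting strategy.** The strategy $TC(K,t,r)$ has integer parameters $K\ge3$ and $r>t\ge2$. It starts in a *trust phase*, where it intends C until $t$ consecutive uncoordinated rounds occur. This takes $t$ states. It then enters an *opening state*, where it intends D until exactly one player plays C. That player becomes the *examiner* and the other the *candidate*. When the candidate has passed the exam below, the roles are exchanged and a second exam follows. When that is passed too, a new trust phase begins.

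An exam starts in $E_0$. The examiner intends D throughout.

| State | Candidate intends | Transition |
|---|---|---|
| Counting, $E_j$ $(0\le j<K)$ | D | To $F_1$ if the candidate plays C. Otherwise to $E_{j+1}$ if the examiner plays C, and stay if not. |
| True claim, $G_j$ $(0\le j<r)$ | C | To $G_{j+1}$ if the candidate plays C, otherwise to $E_0$. |
| False claim, $F_j$ $(1\le j<r)$ | D | To $F_{j+1}$ if the candidate plays C, otherwise to $E_0$. |
| Ban, $Z_j$ $(0\le j<r)$ | D | To $Z_{j+1}$ if the examiner plays C, otherwise to $Z_0$. |

Here $E_K=G_0$, $F_r=Z_0$ and $Z_r=E_0$. Reaching $G_r$ passes the exam. A player needs four copies of the table, one for each role in each exam. The total is $4K+12r+t-3$ states.

In words, the candidate must keep defecting until the examiner has trembled exactly $K$ times, and must then play C $r$ times in a row. Trembles are about $1/\varepsilon$ rounds apart, so a short window loses the count. The candidate cannot record the count in its actions, because any early C erases its progress. Guessing is also unprofitable, because a premature claim leads to a ban that only the examiner's trembles can end.

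**Payoffs against itself and against memory-$m$ strategies.** If $(K+r)\varepsilon\le1/4$, then for every $m\ge1$ (Propositions 2 and 3),

$$\delta_{TC}\le 2^{K+t+3}\varepsilon^{t-1},\tag{1}$$

$$c_{TC}(m)\le 2^{1-t}\left[\varepsilon^{r-t}+(K-1)\,\varepsilon^{1-t}(m\varepsilon)^{K-2}\right].\tag{2}$$

Thus $TC(4,2,3)$, with 51 states, has $\delta=O(\varepsilon)$ and $c(m)\le2m^2\varepsilon$. The 68-state strategy $TC(5,3,4)$ has $\delta=O(\varepsilon^2)$, like ADCO, and $c(m)=O(m^3\varepsilon)$. The bounds are also informative at the error rate $\varepsilon=0.001$ used in [5]. There, $TC(17,5,6)$ has 142 states, $\delta<4\cdot10^{-5}$ and $c(100)<0.0011$.

**The longest memory that can be shut out.** Let $\mathcal A$ have at most $n\ge3$ states and $\delta_{\mathcal A}=O(\varepsilon^d)$, where $d\ge1$. Let $m=\lceil\varepsilon^{-\gamma}\rceil$ with $\gamma>0$. Proposition 4 gives two limits as $\varepsilon\to0$.

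- If $\gamma>1-d/(n-1)$, some memory-$m$ strategy obtains almost full cooperation from $\mathcal A$.
- If $d>1$ and $\gamma>1-(d-1)/(n-2)$, some memory-$m$ strategy earns more than $R$, and hence invades.

The first limit is asymptotically exact. Let $\Gamma(n,d)$ be the supremum of those $\gamma$ for which some such automaton has $c_{\mathcal A}(\lceil\varepsilon^{-\gamma}\rceil)\to0$. For each fixed integer $d\ge1$ (Proposition 5),

$$\Gamma(n,d)=1-\frac dn+O(n^{-3/2})\qquad(n\to\infty).\tag{3}$$

**Evolutionary dynamics of multi-strategy competition.** Fix any $TC$ strategy, any $m$ and any $\eta>0$. For small $\varepsilon$, replicator dynamics take $TC$ to fixation from any share of at least $1/2+\eta$, against any finite mixture of memory-$m$ strategies.

For imitation with rare mutations we let the parameters depend on $m$. A $TC$ strategy with $66m+51$ states then prevails against any fixed finite set of memory-$m$ strategies. For all small $\varepsilon$, its abundance tends to one as the population grows (Proposition 6).

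## Discussion

Zhang, Wu and Wang suggested that tolerance can be protected by making it hard to exploit with a short memory. Our results show how far this idea goes. For automata that track only coordination, the memory that can be shut out is bounded by the number of states. For an automaton that uses its own errors as a clock, it grows as a power of $1/\varepsilon$. Equation (3) gives the best power. It also prices tolerance, since each further order of error correction lowers the exponent by about $1/n$.

The results concern two players, commonly observed actions and long-run average payoffs. In self-play a trust phase lasts about $(2\varepsilon)^{-t}$ rounds, and a ban lasts about $\varepsilon^{-r}$, so these averages describe only very long relationships. $TC$ is not a Nash equilibrium, because an opponent who can count is able to pass the exam and abuse the tolerance. Still, at small error rates, a strategy may resist every memory-$m$ mutant by a wide margin and yet be exploitable. This is a reason for caution when longer memory is used as a proxy for greater sophistication.

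## Methods

**Long-run rates.** When an automaton meets a memory-$m$ strategy, the pair (state, window) is a finite Markov chain. Every outcome has probability at least $\varepsilon^2$ in every round. By strong connectivity, the chain has a single closed class, so the opening moves are irrelevant. The *rate* of an event is its long-run number of occurrences per round. The fraction of time spent in a phase is its entry rate times its mean duration. In independent trials with success probability $p$, the mean wait for $k$ consecutive successes is $\sum_{j=1}^kp^{-j}$.

**Standard results.** Besides the Chernoff and Hoeffding inequalities, we use three facts.

- In a finite Markov decision process, some deterministic stationary policy minimizes the long-run average cost among all randomized, history-dependent policies [13].
- In an irreducible finite Markov chain, the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. The weight of a tree is the product of its transition probabilities [14].
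- Suppose that an automaton has at most $n$ states, no two of which behave identically. Then any two states are led to different intended actions by some common sequence of fewer than $n$ outcomes [15].

**Population dynamics.** Under replicator dynamics, a strategy's share grows at a relative rate equal to its payoff minus the population mean. For a population of size $M$ we use pairwise comparison with selection intensity $\beta>0$, as in [5]. A mutant $\mathcal Y$ fixes among residents $\mathcal X$ with probability

$$\rho(\mathcal X\to\mathcal Y)=\left[\sum_{k=0}^{M-1}\exp\Big(\beta\sum_{l=1}^k[\pi_{\mathcal X}(l)-\pi_{\mathcal Y}(l)]\Big)\right]^{-1},\tag{4}$$

where the payoffs are averages in a population with $l$ mutants. Mutations are uniform and rare. The abundances are then the stationary distribution of the chain whose transition probabilities are proportional to (4) [16].

## Supplementary material

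### 1 Coordination strategies against short memories

**Proposition 1.** *(a) For all $K,t\ge1$, there is a memory-1 strategy $\mathcal B$ with $\pi(\mathcal B,ADCO)>R$ for all small $\varepsilon$.*

*(b) Let $\mathcal A$ have $n$ states and transitions that depend only on whether the round was coordinated. If $\delta_{\mathcal A}\to0$ as $\varepsilon\to0$, then $c_{\mathcal A}(n)\to1$.*

*Proof.* Every limit point of stationary distributions as $\varepsilon\to0$ is stationary for the error-free chain. It therefore suffices to study that chain.

(a) ADCO defects in $A_0,\dots,A_{K-1}$ and cooperates in $A_K,A_{K,1},\dots,A_{K,t}$. A coordinated round moves it one place along this list, or keeps it at the end. An uncoordinated round sends $A_{K,t}$ to $A_K$, and every other state to $A_0$. Let $\mathcal B$ cooperate with probability $1-x$ after ADCO's C and with probability $1/2$ after its D, where $0<x\le1/2$.

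A *breakdown* begins at the first fall to $A_0$ after a visit to $A_{K,t}$, and ends on the return to $A_{K,t}$. Starting one takes a defection in $A_{K,t}$ and another within the next $t$ rounds. Hence breakdowns have rate at most $tx^2$.

Except just after ADCO switches from C to D, a round is coordinated with probability at least $1/2$. So from any point of play, $A_{K,t}$ is reached within $K+t+1$ rounds with probability at least $2^{-K-t}$. The mean length of a breakdown is thus bounded independently of $x$. Outside breakdowns, $\mathcal B$ earns $R+x(T-R)$ per round in expectation. Its payoff is $R+x(T-R)-O(x^2)$, which exceeds $R$ for small $x$.

(b) Two copies of $\mathcal A$ always share a state, and without errors all their rounds are coordinated. Since $\delta_{\mathcal A}\to0$, the coordinated transitions contain a cycle of cooperating states. Let $\mathcal B$ cooperate after $n$ outcomes CC, and toss a fair coin otherwise. After $n$ error-free outcomes CC, the automaton has repeated a state, so play remains at CC forever. Until then, the coin can steer $\mathcal A$ into the cooperating cycle and produce $n$ outcomes CC. Hence permanent mutual cooperation is reached almost surely. ∎

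### 2 Analysis of the tremble-counting strategy

Assume $(K+r)\varepsilon\le1/4$. Then $\varepsilon\le1/24$ and $(1-\varepsilon)^{K+r}\ge3/4$. Put

$$p=2\varepsilon(1-\varepsilon),\qquad \Lambda=\sum_{j=1}^tp^{-j},\qquad\text{so that}\qquad(2\varepsilon)^{-t}\le\Lambda\le\tfrac32(2\varepsilon)^{-t}.$$

An *attempt* starts in $E_0$. It *succeeds* on reaching $G_r$, and fails on returning to $E_0$ from a claim or a ban.

**Proposition 2.** *[TC vs. TC] Inequality (1) holds.*

*Proof.* The two copies always agree on the phase, the roles and the exam state. A trust phase has mean length $\Lambda$, and the opening has mean length $1/p\le1/\varepsilon$.

An attempt spends on average at most $1/\varepsilon$ rounds counting, since a tremble by the candidate ends the count. It spends at most $r$ rounds in a claim. A ban requires $r-1$ further trembles after $F_1$ is entered. So the mean length of an attempt is at most

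$$\frac1\varepsilon+r+\varepsilon^{r-1}\sum_{j=1}^r\varepsilon^{-j}\le\frac5{2\varepsilon}.$$

Its success probability is

$$\Big(\frac{1-\varepsilon}{2-\varepsilon}\Big)^K(1-\varepsilon)^r\ge\frac34\,2^{-K}.$$

By Wald's identity, the opening and the two exams take on average at most $(1+\frac{20}3 2^K)/\varepsilon\le2^{K+3}/\varepsilon$ rounds. Dividing by $\Lambda$ gives (1). ∎

Now let $TC$ examine a memory-$m$ candidate. Call the window *blank* if all its outcomes are DD. Call an attempt *forgetful* if it has rounds that begin with a blank window in two different counting states.

**Lemma 1.** *(i) Forgetful successes have rate at most $\varepsilon^r$.*

*(ii) Given any history at which an attempt enters $E_1$, the probability that it succeeds without being forgetful is at most $(K-1)(m\varepsilon)^{K-2}$.*

*Proof.* (i) Start in $E_j$ with a blank window. Let $\sigma_j$ be the probability that the current attempt succeeds, and $\varphi_j$ the probability that it leads to a ban. We claim that

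$$\varphi_i\ge\sigma_j\qquad(0\le i<j<K).\tag{S1}$$

In a successful outcome sequence from $E_j$, the candidate plays D until the examiner has played C exactly $K-j$ times, and then plays C $r$ times. The same sequence has the same probability from $E_i$, because the examiner intends D throughout and the candidate sees the same windows. From $E_i$, however, the count reaches only $K-j+i<K$, so the final $r$ rounds lead to $Z_0$. This proves (S1).

Consider the first counting round of an attempt that begins with a blank window, and let its state be $E_i$. A forgetful success requires a later blank window in some $E_j$ with $j>i$. By the strong Markov property, its conditional probability is at most $\max_{j>i}\sigma_j\le\varphi_i$. Summing over attempts, the rate of forgetful successes is at most the rate of bans. A ban lasts at least $\varepsilon^{-r}$ rounds on average, whatever the candidate does. So bans have rate at most $\varepsilon^r$.

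(ii) A stay of more than $m$ rounds in a counting state produces a blank window there. In a success that is not forgetful, at least $K-2$ of the stays in $E_1,\dots,E_{K-1}$ must therefore end with an examiner's tremble within $m$ rounds. Each such event has conditional probability at most $m\varepsilon$. There are $K-1$ ways to choose the stays. ∎

**Proposition 3.** *[TC vs. memory-$m$] Inequality (2) holds for every $m\ge1$.*

*Proof.* Let $\nu$ be the rate at which the opponent passes an exam. Its attempts enter $E_1$ at rate at most $\varepsilon$, since each entry needs a tremble by $TC$. By Lemma 1,

$$\nu\le\varepsilon^r+(K-1)\,\varepsilon\,(m\varepsilon)^{K-2}.$$

Between two trust phases, each player passes exactly one exam. So trust phases, and passes by $TC$, also have rate $\nu$.

$TC$ intends C only in trust phases and in its own true claims. Whatever the opponent intends, a round is uncoordinated with probability at least $p$. A trust phase therefore has mean length at most $\Lambda$. A true claim by $TC$ lasts at most $r$ rounds and succeeds with probability $(1-\varepsilon)^r\ge3/4$. Hence $TC$ intends C in a fraction at most $\nu(\Lambda+4r/3)\le2(2\varepsilon)^{-t}\nu$ of the rounds. This is (2). ∎

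### 3 Arbitrary automata against long memories

We build an opponent that learns the automaton's state and stores it in the frequency of its own rare deviations. The *affinity* of two laws $\lambda,\lambda'$ on $\{C,D\}$ is $\sum_a\sqrt{\lambda(a)\lambda'(a)}$, which is at most one.

**Lemma 2.** *Let $X_1,\dots,X_k$ be actions with conditional laws $\lambda_i$ given the past. Let $\lambda_i'$ be alternative laws, also determined by the past, and let all these laws have full support. Fix $\theta\in(0,1)$. Consider the event that $\prod_i\lambda_i'(X_i)\ge\prod_i\lambda_i(X_i)$ and at least $u$ of the pairs $(\lambda_i,\lambda_i')$ have affinity at most $\theta$. Its probability is at most $\theta^u$.*

*Proof.* Let $a_i$ be the affinities. The product $\prod_ia_i^{-1}\sqrt{\lambda_i'(X_i)/\lambda_i(X_i)}$ has mean one, and is at least $\theta^{-u}$ on the event. Apply Markov's inequality. ∎

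**Lemma 3.** *Let $\mathcal A$ have a set $Q$ of at most $n$ states, no two of which behave identically. Fix $0<\gamma'<\min(\gamma,1)$, and put $x=\varepsilon^{\gamma'}$ and $m=\lceil\varepsilon^{-\gamma}\rceil$. For small $\varepsilon$ and any $f:Q\to\{C,D\}$, some memory-$m$ strategy has the following property against $\mathcal A$. In all but a fraction $O(\varepsilon^{2n})$ of the rounds, its probability of playing the opposite of $f(q)$ is $x$ or $2x$, where $q$ is the current state of $\mathcal A$.*

*Proof.* Call a quantity *negligible* if it is $O(\varepsilon^k)$ for every $k$.

*Step 1: a learner.* For $J=n\lceil\varepsilon^{-2n-1}\rceil$ rounds, the learner runs one copy of $\mathcal A$ from each state on the observed outcomes. It counts how often each copy's intention differs from what $\mathcal A$ plays. It then keeps a copy with the smallest count, continues to update it, and uses that copy's state as its *guess*. Before this, the guess is a fixed state. The learner has $\varepsilon^{-O(1)}$ states and updates deterministically.

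We claim that the guess after $J$ rounds is wrong with negligible probability, however the opponent of $\mathcal A$ plays. A copy that is in the wrong state at time $J$ was in the wrong state throughout. Divide the $J$ rounds into blocks of $n$. If a copy is wrong at the start of a block, its intention differs from the true one somewhere in that block with conditional probability at least $\varepsilon^{2n}$, by [15]. By Chernoff's inequality, the probability that it stays wrong with fewer than $1/(2\varepsilon)$ such rounds is at most $e^{-1/(8\varepsilon)}$.

In each such round, the two predictions of $\mathcal A$'s action have affinity $2\sqrt{\varepsilon(1-\varepsilon)}\le1/e$. Likelihood decreases with the count. By Lemma 2, the probability that the copy has at least $1/(2\varepsilon)$ such rounds, and a count no larger than the true copy's, is at most $e^{-1/(2\varepsilon)}$. Summing over the copies proves the claim. A correct guess remains correct.

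*Step 2: a reset word.* Build an outcome word $\omega$ as follows. For each $q\in Q$ in turn, append $4n+1$ outcomes in which the copy that began reading $\omega$ in state $q$ plays against its intention. From any state, $\omega$ then requires at least $4n+1$ trembles by $\mathcal A$. Given any past, the probability that $\omega$ comes next lies between $\varepsilon^{2|\omega|}$ and $\varepsilon^{4n+1}$.

*Step 3: a code.* Let $L=\lfloor(m-|\omega|)/2\rfloor$. We assign to each learner state $z$ a word $w_z\in\{1,2\}^L$ with the following property. For all $z,z',z''$ and $0\le j<L$, the word $w_z$ differs in at least $L/12$ places from the length-$L$ segment of $w_{z'}w_{z''}$ at offset $j$, unless $j=0$ and $z'=z$.

To see that such a code exists, choose all entries independently and uniformly. In any required comparison, the $L$ compared pairs of entries form a loopless multigraph of maximum degree at most two. It contains at least $L/3$ disjoint pairs. By Hoeffding's inequality, the comparison fails with probability at most $e^{-L/24}$. There are only $\varepsilon^{-O(1)}$ comparisons, so for small $\varepsilon$ some choice satisfies them all.

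*Step 4: a signaller.* The signaller has states $(z,\bar z,i)$. Here $z$ is the learner's state, $i$ is a clock modulo $L$, and $\bar z$ is the value of $z$ when the clock last showed zero. In particular, $\bar z=z$ if $i=0$. If the guess is $\hat q$, the signaller plays the opposite of $f(\hat q)$ with probability $w_{\bar z}(i)\,x$. This is feasible because $\varepsilon\le x\le1/8$ for small $\varepsilon$.

Its current state can be decoded from the last $2L$ outcomes. Take each signaller state as a hypothesis for the state $2L$ rounds ago, and update it along these outcomes. Select a hypothesis that gives the signaller's own actions the greatest likelihood, breaking ties by a fixed rule, and return its current state.

A hypothesis with the wrong current state has never merged with the true one. The $2L$ rounds contain a full period of the true clock, starting at zero. By Step 3, the two multipliers differ in at least $L/12$ rounds of that period. In these rounds, the two probabilities of C are distinct members of $\{x,2x,1-2x,1-x\}$. Their affinity is at most $1-\frac12(\sqrt2-1)^2x\le1-x/12$. By Lemma 2 and a union bound, decoding fails with probability at most $\varepsilon^{-O(1)}e^{-xL/144}$. This is negligible because $\gamma>\gamma'$.

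*Step 5: the memory-$m$ strategy.* If the window contains $\omega$, start the signaller afresh at the end of the latest occurrence and update it along the remaining outcomes. Otherwise, decode a state as in Step 4. In both cases, play as the signaller does in the resulting state.

Take a round of the stationary process, and let $u$ be the number of rounds since $\omega$ last ended. By Step 2,

$$\Pr(u<J)\le J\varepsilon^{4n+1}=O(\varepsilon^{2n}).$$

For $W=|\omega|\lceil\varepsilon^{-2|\omega|-1}\rceil$, Step 2 also gives $\Pr(u>W)\le e^{-1/\varepsilon}$.

After an occurrence of $\omega$, couple the strategy with a signaller started at that moment. They agree until the next occurrence or the first decoding error. The decoder is used only after at least $2L$ rounds, so Step 4 applies to the coupled signaller. For each value of $u$ in $[J,W]$, the property can thus fail only through a learning error or one of at most $W$ decodings. Each has negligible probability, and $W=\varepsilon^{-O(1)}$. The sum over $u$ is negligible. ∎

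**Proposition 4.** *Let $\mathcal A$ have at most $n\ge3$ states and $\delta_{\mathcal A}=O(\varepsilon^d)$, where $d\ge1$. Let $\gamma>0$ and $m=\lceil\varepsilon^{-\gamma}\rceil$.*

*(a) If $\gamma>1-d/(n-1)$, then $c_{\mathcal A}(m)\to1$ as $\varepsilon\to0$.*

*(b) If $d>1$ and $\gamma>1-(d-1)/(n-2)$, then for every small $\varepsilon$ some memory-$m$ strategy earns more than $R$ against $\mathcal A$.*

*Proof.* Merge states that behave identically. An opponent who knows the state $q$ faces a finite Markov decision process. Give a round cost one unless both players intend C. A copy of $\mathcal A$ achieves average cost $\delta_{\mathcal A}$, so some deterministic stationary policy $f$ does at least as well [13]. Call $q$ *bad* unless both $\mathcal A$ and $f$ intend C there. Under $f$, the bad states have stationary probability $O(\varepsilon^d)$.

Choose $\gamma'\in(0,\min(\gamma,1))$ above the relevant threshold, and let $\mathcal B$ be the strategy of Lemma 3. Let $\mu$ be the stationary law of $q$ against $\mathcal B$. Let $y(q)$ be the stationary probability, given $q$, that $\mathcal B$ plays the opposite of $f(q)$. Since the trembles of $\mathcal A$ are independent, $\mu$ is stationary for the chain on $Q$ in which the opponent deviates from $f(q)$ with probability $y(q)$.

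Some state has mass at least $1/n$, and every state is reached from it in at most $n-1$ steps. Hence $\mu(q)\ge\varepsilon^{2n-2}/n$ for all $q$. Given $q$, the exceptional rounds of Lemma 3 therefore have probability $O(\varepsilon^2)$. It follows that $x/2\le y(q)\le3x$ for small $\varepsilon$.

Under $f$ itself, the deviation probability is $\varepsilon$. Replacing it by $y(q)$ multiplies each transition probability by a factor between $1/2$ and $3x/\varepsilon$. A spanning tree has at most $n-1$ edges. By the tree formula [14], stationary probabilities grow by a factor of at most $(6x/\varepsilon)^{n-1}$, so

$$\mu(\text{bad})=O\big(\varepsilon^{\,d-(1-\gamma')(n-1)}\big).$$

In case (a) the exponent is positive, which proves the claim. In case (b) it exceeds $\gamma'$, so $\mu(\text{bad})=o(x)$. In each state that is not bad, $\mathcal B$ earns at least $R+(T-R)x/2-O(\varepsilon)$ on average. Since $\varepsilon=o(x)$, its payoff exceeds $R$ for small $\varepsilon$. ∎

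### 4 The optimal exponent

$TC$ stores its count four times, once for each role in each exam. To match Proposition 4(a), we split the count into short attempts and let only the examiner remember how many have succeeded.

**Proposition 5.** *Equation (3) holds for each fixed integer $d\ge1$.*

*Proof.* For $n>d+1$, Proposition 4(a) gives $\Gamma(n,d)\le1-d/(n-1)$. For the lower bound, put $t=d+1$ and $r=d+2$, and fix $H\ge1$ and $K\ge3$. Keep the trust phase and the opening. Replace the two exams by a single procedure, obtained from the exam table by three changes.

1. Every attempt starts in a new state $U$. Both players intend D there, and play moves to $E_0$ when the candidate plays C. Failed attempts return to $U$.
2. The examiner counts the current candidate's consecutive successes, up to a cap of $H$. This score restarts at zero after a failure or an assignment of roles. The examiner is *satisfied* if the score is $H$. The candidate is *satisfied* if it obtained its role by an exchange while it was a satisfied examiner.
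3. A success leads to new states $V_0,\dots,V_{r-1}$, starting at $V_0$. There a player intends C exactly when it is satisfied. The outcome CC moves $V_j$ to $V_{j+1}$, and $V_r$ is the start of a trust phase. Any other outcome leads to $U$, with the roles exchanged if the examiner played C in that round.

Both copies agree on the roles and on the position among these $K+4r$ states. In addition, the examiner stores one of $H+1$ scores and the candidate stores one bit. So there are at most $r+(H+3)(K+4r)$ states. The trust phase can be reached from all of them. Discarding unreachable states therefore gives a strongly connected automaton $\mathcal A$.

*Self-play.* As in Proposition 2, each attempt has mean length $O(1/\varepsilon)$ and a success probability bounded away from zero. Start in $U$ with any score and bit, and suppose that all attempts succeed and no tremble occurs in the states $V_j$. Within $H$ attempts the examiner is satisfied. Then either trust begins, or the roles are exchanged and trust begins after $H$ more attempts. This event has probability bounded away from zero. Hence trust is regained in mean time $O(1/\varepsilon)$, and $\delta_{\mathcal A}=O(\varepsilon^{t-1})=O(\varepsilon^d)$.

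*Memory-$m$ opponents.* Outside trust phases, $\mathcal A$ intends C only in the states $G_j$ and $V_j$. A passage through them lasts at most $2r$ rounds. It is preceded in the same attempt by a tremble of $\mathcal A$, in $U$ if $\mathcal A$ is the candidate and in $E_0$ otherwise. These rounds therefore form a fraction at most $2r\varepsilon$.

Entering trust while $\mathcal A$ is unsatisfied needs $r$ consecutive trembles, and so has rate at most $\varepsilon^r$. Any other entry requires a run of $H$ consecutive successes by the opponent since the last trust phase. The proof of Lemma 1 applies unchanged. Runs that contain a forgetful success have rate at most $H\varepsilon^r$. The remaining runs have rate at most $\varepsilon[(K-1)(m\varepsilon)^{K-2}]^H$, where the first factor bounds the rate of entries into $E_1$. Multiplying by $\Lambda$ gives

$$c_{\mathcal A}(m)=O\big(\varepsilon+\varepsilon^{-d}(m\varepsilon)^{H(K-2)}\big).$$

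For $m=\lceil\varepsilon^{-\gamma}\rceil$, this tends to zero whenever $0\le\gamma<1-d/(H(K-2))$.

For large $n$, put $s=\lfloor\sqrt{n-r}\rfloor$, $H=s-3$ and $K=s-4r$. Then $\mathcal A$ has at most $n$ states and $H(K-2)=n-O(\sqrt n)$. Thus $\Gamma(n,d)\ge1-d/n-O(n^{-3/2})$. ∎

### 5 Evolutionary game dynamics

**Proposition 6.** *(a) Fix $\mathcal A=TC(K,t,r)$, $m\ge1$ and $\eta>0$. For all small $\varepsilon$, replicator dynamics on $\mathcal A$ and any finite set of memory-$m$ strategies converge to $\mathcal A$ whenever its initial share is at least $1/2+\eta$.*

*(b) Let $\mathcal A=TC(4m+4,2m+2,4m+3)$. Fix $\beta>0$ and a finite set of memory-$m$ strategies that do not depend on $\varepsilon$. For every sufficiently small $\varepsilon$, the abundance of $\mathcal A$ under rare mutations tends to one as $M\to\infty$.*

*Proof.* (a) Let $z$ be the share of $\mathcal A$. By (1) and (2), its payoff is at least $zR+(1-z)P-o(1)$. The other strategies earn at most $R$ on average among themselves, so their mean payoff is at most $zP+(1-z)R+o(1)$. Both estimates are uniform over mixtures. Hence

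$$\dot z\ge z(1-z)\,[(2z-1)(R-P)-o(1)],$$

which proves (a).

(b) Let $R',S',T',P'$ be the expected one-round payoffs for given intended actions. For small $\varepsilon$ they satisfy the same strict inequalities as $R,S,T,P$. By (1) and (2), both $\delta_{\mathcal A}$ and $c_{\mathcal A}(m)$ are $O(\varepsilon^{2m+1})$. So every competitor $\mathcal B$ satisfies

$$\pi(\mathcal A,\mathcal A)-\pi(\mathcal B,\mathcal A)\ge R'-P'-O(\varepsilon^{2m+1}).$$

If $\mathcal B$ is not ALLC, it intends D with positive probability after some window. In self-play, that window has stationary probability at least $\varepsilon^{2m}$. Hence, for a constant $\kappa>0$,

$$\pi(\mathcal B,\mathcal B)-\pi(\mathcal A,\mathcal B)\le R'-P'-\kappa\varepsilon^{2m}+O(\varepsilon^{2m+1}).$$

For ALLC, the left side is $R'-T'+o(1)<0$. For each small $\varepsilon$, there are therefore numbers $v>u>0$ such that, for all competitors, the first difference is at least $v$ and the second is at most $u$.

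In (4), we have $\pi_{\mathcal X}(l)-\pi_{\mathcal Y}(l)=(1-l/M)a-(l/M)b+O(1/M)$, where

$$a=\pi(\mathcal X,\mathcal X)-\pi(\mathcal Y,\mathcal X),\qquad b=\pi(\mathcal Y,\mathcal Y)-\pi(\mathcal X,\mathcal Y).$$

Taking the largest term of the sum gives

$$-\frac{\log\rho}{\beta M}\longrightarrow\max_{0\le z\le1}\Big[az-\frac{(a+b)z^2}2\Big].$$

This limit is nondecreasing in $a$ and nonincreasing in $b$. For $a,b>0$ it equals $a^2/(2(a+b))$. It is thus at least $v^2/(2(u+v))$ for every transition out of $\mathcal A$, and at most $u^2/(2(u+v))$ for every transition into $\mathcal A$. Balancing these flows, the abundance $\alpha$ of $\mathcal A$ satisfies

$$\frac{1-\alpha}\alpha\le\exp\Big(-\frac{\beta(v-u)}2M+o(M)\Big),$$

and so $\alpha\to1$. ∎
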